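# A short proof of the variance guarantee for sequential estimation of the pure premium

Claude

*Autonomous unpublished manuscript*

**Abstract**
Hu and Hong estimate the pure premium from iid claims by taking a pilot sample of size $m$ and then sampling until the estimated variance of the sample mean falls to a level $b$. Their main theorem states that the estimator has variance $b+o(b)$ as $b\to0$, if the claims have more than four moments and $\delta b^{-1/2}\le m=o(1/b)$ for some $\delta>0$. We give a short, self-contained proof, which assumes only a finite positive variance, $m/\log(1/b)\to\infty$ and $bm\to0$. It rests on an algebraic identity and the Cauchy–Schwarz inequality. It uses no central limit theorem, uniform integrability estimate, maximal inequality, Wald identity or renewal theory. We also show that the two conditions on $m$ are necessary if the conclusion is to hold for every claims distribution with finite positive variance.

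**Keywords** Bounded variance estimation · Martingales · Nonparametric methods · Pure premium · Sequential methods · Stopping times

## 1 Introduction

An actuary who estimates the pure premium by a sample mean would like to prescribe its variance in advance. The required sample size depends on the unknown variance of the claims, so it has to be learned from the data. Hu and Hong [12] do this by sampling until the estimated variance of the sample mean is at most a given level $b$. Their main result (Ref. [12], Theorem 3.4) says that, under moment and pilot sample conditions recalled below, the true variance of the resulting estimator is $b+o(b)$. Its proof draws on the uniform integrability lemmas of Chow and Yu [8], on Wald's second identity [7], and on Martinsek's [13] analysis of the overshoot and its asymptotic independence from the stopped sum. These are combined through a Taylor expansion and Hölder's inequality.

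Rules of this kind go back to Robbins [14] for normal data, and their nonparametric risk theory is well developed (e.g. Refs. [2, 5, 8, 10, 13, 15]). The closest earlier work is that of Chow and Yu [8]. They prove asymptotic risk efficiency for a family of rules that includes the present one with a positive null sequence added to the sample variance. Our condition on the pilot sample size appears in their paper, and our statement about the mean squared error should be regarded as essentially theirs. Their route, the most economical one we know of, combines Anscombe's [1] random central limit theorem with uniform integrability of stopped quantities.

The contribution of this paper is a proof that needs neither of those two steps. We split the squared error into two terms. The stopping rule itself holds the first term near $b$. The second is a stopped martingale divided by a power of the sample size, and its expectation is an integral of covariances taken at fixed times. These covariances are small because the sample size is nearly deterministic. The complete argument takes about a page, and it does not even require knowing that the expected sample size is finite.

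Section 2 recalls the procedure and locates the difficulty. Section 3 explains the idea and states the results, and Sect. 4 illustrates their scope. Section 5 concludes. All proofs are collected in the Appendix.

## 2 Background

### 2.1 The procedure and its guarantee

Let $X_1,X_2,\dots$ be iid claims with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. Put
$$\bar X_n=\frac1n\sum_{i=1}^nX_i,\qquad S_n^2=\frac1n\sum_{i=1}^n(X_i-\bar X_n)^2 .$$
With $\sigma^2$ known, the variance level $b>0$ would call for $n^\star=\sigma^2/b$ observations. The procedure of [12] fixes an integer pilot sample size $m=m(b)\ge2$, stops at
$$N=\inf\{n\ge m: S_n^2\le bn\},\tag{1}$$
and reports $\bar X_N$. The strong law gives $S_n^2\to\sigma^2$, so $N$ is finite with probability one.

Theorem 3.4 of [12] assumes that $\mathsf E|X_1|^{4+\epsilon}<\infty$ and $\delta b^{-1/2}\le m=o(b^{-1})$ for some $\epsilon,\delta>0$. It concludes that
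$$\mathsf V(\bar X_N)=b+o(b)\quad\text{as }b\to0.\tag{2}$$
The assumption $\sigma^2>0$ is implicit there, since constant claims give $\mathsf V(\bar X_N)=0$.

### 2.2 Where is the difficulty?

For normal data, $\bar X_n$ is independent of the event $\{N=n\}$, and hence $\mathsf V(\bar X_N)=\sigma^2\mathsf E(1/N)$. For a general claims distribution this independence fails, and $\bar X_N$ may be biased. It is still easy to show that $N/n^\star\to1$, and Anscombe's theorem then gives the limit distribution of $\bar X_N$. But a limit distribution does not determine the limit of the variance. Bridging that gap is the purpose of the uniform integrability estimates in the earlier proofs. We avoid the gap by computing with expectations from the start.

## 3 The variance of the sequential estimator

### 3.1 Our approach

Define
$$T_n=\sum_{i=1}^n(X_i-\mu),\qquad Y_n=2\sum_{1\le i<j\le n}(X_i-\mu)(X_j-\mu).$$
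Expanding the square gives $T_n^2=Y_n+nS_n^2+n(\bar X_n-\mu)^2$. Dividing by $n^2$ and setting $n=N$, we obtain
$$\Big(1-\frac1N\Big)(\bar X_N-\mu)^2=\frac{S_N^2}{N}+\frac{Y_N}{N^2}.\tag{3}$$

The first term on the right is exactly the quantity that rule (1) monitors. It never exceeds $b$, so bounded convergence takes care of it. In the second term, $Y_n$ is a martingale with mean zero. Since it contains no squares of individual claims, it is square integrable as soon as the claims are. For such a martingale $M_n$ with $\mathsf E(M_n^2)=O(n^p)$, we will see that
$$\mathsf E\Big(\frac{M_N}{N^p}\Big)=p\int_1^\infty t^{-p-1}\,\mathsf{Cov}\big(M_{\lfloor t\rfloor},\mathbb I(N\le t)\big)\,dt,\tag{4}$$
where $\mathbb I$ denotes an indicator. Unless $t/n^\star$ is near one, the indicator is almost constant and the covariance is small. Applied to $Y_n$, this disposes of the last term of Eq. (3). Applied to $T_n$, it disposes of the bias.

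Several ingredients have precedents. Randomly stopped sums of the type $Y_N$ are studied in [4, 9], and other exact formulas for the bias of a stopped mean appear in [3, 16]. Our proof that $N/n^\star\to1$ is the sandwich argument of Chow and Robbins [6]. To exclude early stopping we pair the observations, a device familiar from Hoeffding [11]. We have not seen Eqs. (3) and (4) used together to obtain Eq. (2).

### 3.2 Properties

Our condition on the pilot sample size is
$$\frac{m}{\log(1/b)}\to\infty\quad\text{and}\quad bm\to0\qquad\text{as }b\to0.\tag{5}$$
It holds whenever $\delta b^{-1/2}\le m=o(b^{-1})$. The following theorem therefore contains Theorem 3.4 of [12].

**Theorem 3.1** *If $0<\sigma^2<\infty$ and $m$ satisfies (5), then, as $b\to0$,*
$$\mathsf E(\bar X_N)-\mu=o(b^{1/2}),\qquad \mathsf E[(\bar X_N-\mu)^2]=b+o(b),\qquad \mathsf V(\bar X_N)=b+o(b).$$

The companion statements about the expected sample size also have short proofs, although Theorem 3.1 does not depend on them. Part (ii) below improves the bound $n^\star+1+o(1)$ in Theorem 3.1 of [12], by means of the last-exit argument of Simons [17]. Part (iii) contains Theorem 3.2 of [12].

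**Theorem 3.2** *Suppose $0<\sigma^2<\infty$.*

(i) *For all $b>0$ and $m\ge2$, we have $\mathsf E(N)\le n^\star+m\,\mathbb P(N=m)$.*

(ii) *If $m$ satisfies (5), then $\mathsf E(N)\le n^\star+o(1)$ as $b\to0$.*

(iii) *If $m$ satisfies (5) and $\mathsf E(X_1^4)<\infty$, then $\mathsf E(N)=n^\star+O(1)$ as $b\to0$.*

### 3.3 The role of the pilot sample size $m$

The actuary chooses $m$ without knowing the claims distribution. From that point of view, condition (5) cannot be weakened.

**Theorem 3.3** *If the integers $m(b)\ge2$ violate either part of (5), then Eq. (2) fails for some claims distribution with exactly two possible values, both nonnegative.*

Thus Eq. (2) holds for every claims distribution with finite positive variance if and only if $m$ satisfies (5). One admissible choice is $m=2+\lceil\log^2(1/b)\rceil$.

## 4 Examples

### 4.1 Heavy-tailed claims

Consider type-II Pareto claims with $\mathbb P(X_1>x)=\{\beta/(x+\beta)\}^{\alpha}$ for $x>0$, where $\alpha,\beta>0$. The moment condition for Eq. (2) in [12] requires $\alpha>4$. Under (5), Theorem 3.1 applies for every $\alpha>2$, which is the whole range in which $n^\star$ is finite.

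### 4.2 Claims with a mass at zero

Suppose $\mathbb P(X_1=0)=0.95$ and the pilot sample size is held at $m=100$. With probability $0.95^{100}>0.0059$, the pilot sample consists of zeros. The procedure then stops at once and reports a pure premium of zero. Its mean squared error therefore exceeds $0.0059\mu^2$, however small $b$ is. This is the mechanism behind the first part of (5).

## 5 Concluding remarks

We have shown that, for claims with finite positive variance and pilot sizes satisfying (5), the variance guarantee follows from two identities, the strong law and an elementary bound on early stopping. The proof also explains the value $b$: it is the level at which the rule holds the first term on the right of Eq. (3), while the second term averages out. Our result on the variance is of first order. We have not treated second-order expansions involving the overshoot, such as the refinement of $\mathsf E(N)$ in Theorem 3.3 of [12] or the risk expansions of [2, 13].

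## Appendix

### Preliminaries

Replacing $X_i$ by $(X_i-\mu)/\sigma$ and $b$ by $b/\sigma^2$ changes neither $N$ nor $n^\star$, and it preserves (5). Except in the proof of Theorem 3.3, we therefore take $\mu=0$ and $\sigma=1$. We write $\mathsf E[Z;A]$ for $\mathsf E[Z\,\mathbb I(A)]$. Martingales refer to the filtration $\mathcal F_n$ generated by $X_1,\dots,X_n$.

**Lemma A.1** *Let $p>0$, and let $(M_n)$ be a martingale with mean zero and $\mathsf E(M_n^2)\le2n^p$ for all $n\ge1$. Then $M_N/N^p$ is integrable and*
$$\Big|\mathsf E\Big(\frac{M_N}{N^p}\Big)\Big|\le\sqrt2\,p\int_1^\infty t^{-1-p/2}\sqrt{\mathbb P(N\le t)\,\mathbb P(N>t)}\;dt.\tag{6}$$

*Proof* For integers $1\le j\le t$, we have $M_j=\mathsf E(M_{\lfloor t\rfloor}\mid\mathcal F_j)$ and $\{N=j\}\in\mathcal F_j$. Summing over these events gives
$$\mathsf E[M_N;N\le t]=\mathsf E[M_{\lfloor t\rfloor};N\le t]=\mathsf{Cov}\big(M_{\lfloor t\rfloor},\mathbb I(N\le t)\big),$$
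and likewise $\mathsf E[|M_N|;N\le t]\le\mathsf E|M_{\lfloor t\rfloor}|\le\sqrt2\,t^{p/2}$. Now multiply
$$N^{-p}=p\int_1^\infty t^{-p-1}\,\mathbb I(N\le t)\,dt$$
by $M_N$ and take expectations. The preceding bound gives integrability and justifies Fubini's theorem, so Eq. (4) holds. The Cauchy–Schwarz inequality for the covariance gives (6). □

**Lemma A.2** *There is a constant $\gamma\in(0,1)$, depending only on the claims distribution, such that under (5), as $b\to0$,*
$$\eta:=\mathbb P(bN\le\gamma)=o(b^2).$$
*Moreover, under (5), $S_N^2\to1$ and $bN\to1$ with probability one.*

*Proof* Define $\gamma$ by $e^{-6\gamma}=\mathsf E\exp\{-(X_1-X_2)^2/2\}$. Then $\gamma>0$ because $X_1$ is not constant, and $\gamma\le1/6$ by Jensen's inequality. Since $(x-c)^2+(y-c)^2\ge(x-y)^2/2$ for all real $x,y,c$,
$$nS_n^2\ge\sum_{j=1}^{\lfloor n/2\rfloor}\frac{(X_{2j-1}-X_{2j})^2}{2}.$$
For $n\ge2$ the sum has at least $n/3$ independent terms, so Markov's inequality gives
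$$\mathbb P(S_n^2\le\gamma)\le e^{\gamma n}\,\mathsf E\big(e^{-nS_n^2}\big)\le e^{\gamma n}e^{-2\gamma n}=e^{-\gamma n}.$$
If $bN\le\gamma$, then $S_N^2\le\gamma$ by (1). Hence $\eta\le\sum_{n\ge m}e^{-\gamma n}$, which is $o(b^2)$ by the first part of (5).

Next, $nS_n^2=\min_c\sum_{i\le n}(X_i-c)^2$ is nondecreasing in $n$. On $\{N>m\}$, we thus have $NS_N^2\ge(N-1)S_{N-1}^2>b(N-1)^2>bN(N-2)$. Together with (1), this gives
$$S_N^2\le bN\le S_N^2+2b\quad\text{on }\{N>m\}.\tag{7}$$
Since $m\ge2$, it follows that $S_N^2\le bN\le S_N^2+bm$ whether or not $N>m$. As $N\ge m\to\infty$, the strong law gives $S_N^2\to1$. As $bm\to0$, we also get $bN\to1$. □

### Proof of Theorem 3.1

The sequences $T_n$ and $Y_n$ are martingales with mean zero, with increments $X_n$ and $2X_nT_{n-1}$ respectively. Hence
$$\mathsf E(T_n^2)=n,\qquad \mathsf E(Y_n^2)=\sum_{j=1}^n4(j-1)\le2n^2.$$
So Lemma A.1 applies to $T_n$ with $p=1$ and to $Y_n$ with $p=2$.

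Split the integral in (6) at $t=\gamma/b$, and substitute $u=bt$ in the upper part. For $p=1,2$, the integral is at most
$$2\sqrt\eta+b^{p/2}\int_\gamma^\infty u^{-1-p/2}\sqrt{\mathbb P(bN\le u)\,\mathbb P(bN>u)}\;du.$$
By Lemma A.2, the first term is $o(b)$, and the square root in the integrand tends to zero for every $u\ne1$. By dominated convergence, the whole expression is $o(b^{p/2})$. Therefore
$$\mathsf E(\bar X_N)=o(b^{1/2}),\qquad\mathsf E(Y_N/N^2)=o(b).$$

The ratio $S_N^2/(bN)$ lies in $[0,1]$ by (1) and tends to one by Lemma A.2. Bounded convergence gives $\mathsf E(S_N^2/N)=b+o(b)$. Taking expectations in Eq. (3), we obtain
$$\mathsf E\big[(1-1/N)\bar X_N^2\big]=b+o(b).$$
Since $1-1/m\le1-1/N\le1$ and $m\to\infty$, it follows that $\mathsf E(\bar X_N^2)=b+o(b)$. Subtracting $[\mathsf E(\bar X_N)]^2=o(b)$ gives $\mathsf V(\bar X_N)=b+o(b)$. □

### Proof of Theorem 3.2

(i) Let $L$ be the largest $n\ge m$ with $S_n^2>bn$, and let $L=m$ if there is no such $n$. By the strong law, $L$ is finite with probability one. Put
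$$R_n=\frac{nS_n^2}{n-1}=\binom n2^{-1}\sum_{1\le i<j\le n}\frac{(X_i-X_j)^2}{2}.$$
The event $\{L=n\}$ is determined by $S_n^2,S_{n+1}^2,\dots$, so it is unchanged by permutations of $X_1,\dots,X_n$. Hence
$$\mathsf E[R_n;L=n]=\mathsf E[(X_1-X_2)^2/2;L=n],$$
and summing over $n$ gives $\mathsf E(R_L)=1$. On $\{N>m\}$ we have $S_L^2>bL$, and so
$$N\le L+1\le\frac{L^2}{L-1}<\frac{R_L}{b}.$$
Thus $N\le R_L/b+m\,\mathbb I(N=m)$. Taking expectations proves (i).

(ii) For small $b$ we have $bm\le\gamma$. Then $m\,\mathbb P(N=m)\le\gamma\eta/b\to0$ by Lemma A.2.

(iii) Here we use Wald's identities [7]: if $\xi_i=g(X_i)$ has mean zero and finite variance and $\mathsf E(N)<\infty$, then
$$\mathsf E\Big(\sum_{i=1}^N\xi_i\Big)=0,\qquad\mathsf E\Big[\Big(\sum_{i=1}^N\xi_i\Big)^2\Big]=\mathsf E(\xi_1^2)\,\mathsf E(N).\tag{8}$$
Let $D=N^{-1}\sum_{i\le N}(X_i^2-1)$. Then $D\ge-1$ and $S_N^2=1+D-\bar X_N^2$. By (8) and (ii),
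$$\mathsf E(N)=\mathsf E[N(1-D)],\qquad\mathsf E[(ND)^2]=O(1/b).$$
Take $b$ so small that $bm\le\gamma$. We bound $bN(1-D)$ from below on two complementary events.

On $\{bN>\gamma\}$, Eq. (7) gives $bN=S_N^2+r$ with $0\le r\le2b$. Using $-D^2\le1-D\le2$, we find
$$bN(1-D)=1-D^2-\bar X_N^2(1-D)+r(1-D)\ge1-(1+2b)D^2-2\bar X_N^2.$$
On this event we also have $D^2\le(b/\gamma)^2(ND)^2$.

On $\{bN\le\gamma\}$, we have $S_N^2\le bN\le1$, so
$$bN(1-D)=bN(2-S_N^2-\bar X_N^2)\ge-\bar X_N^2.$$

Taking expectations and using Lemma A.2 and Theorem 3.1, we get
$$b\,\mathsf E(N)\ge1-\eta-(1+2b)\frac{b^2}{\gamma^2}\,\mathsf E[(ND)^2]-2\,\mathsf E(\bar X_N^2)=1-O(b).$$
Together with (ii), this proves (iii). □

### Proof of Theorem 3.3

In this proof the claims are not standardized.

Suppose the first part of (5) fails. Then $m\le C\log(1/b)$ for some $C>0$ along a sequence $b\to0$. Let $X_1$ equal $0$ with probability $\theta=e^{-1/(2C)}$ and $1$ otherwise. On $\{X_1=1\}$, the averages $\bar X_n$ are all positive and converge to $1-\theta>0$ with probability one. Hence $a=\mathsf E(\inf_{n\ge1}\bar X_n)$ is positive, and $\mathsf E(\bar X_N)\ge a$ for every $b$. If the first $m$ claims vanish, then $N=m$ and $\bar X_N=0$. Along the sequence, therefore,
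$$\mathsf V(\bar X_N)\ge[\mathsf E(\bar X_N)]^2\,\mathbb P(\bar X_N=0)\ge a^2\theta^m\ge a^2b^{1/2},$$
and Eq. (2) fails.

Suppose the second part of (5) fails. Then $bm\ge c$ for some $c>0$ along a sequence $b\to0$. Let $X_1$ equal $0$ or $\sqrt c$ with equal probabilities, so that $\sigma^2=c/4$ and $n^\star\le m$ along the sequence. Theorem 3.2(i) gives $\mathsf E(N)\le2m$. By (8),
$$\mathsf V(\bar X_N)\le\frac{\mathsf E(T_N^2)}{m^2}=\frac{\sigma^2\,\mathsf E(N)}{m^2}\le\frac{c}{2m}\le\frac b2,$$
and Eq. (2) fails again. □
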